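# The cost of extrapolation in extended Floater-Hormann interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable extended Floater-Hormann interpolants on $n+1$ nodes can be made by changing the rule which produces their $2d$ extended function values. We consider all linear rules which are exact for polynomials of degree $d$ and use $m+1$ nodes at each end of the interval, with $2m<n$. We find a rule which minimizes the worst-case effect of relative errors in the extended values. It also minimizes the Lebesgue constant, up to an additive term $O(\ln n)$, but the two minima are very different. Taking $m=d^2$ suffices for a logarithmic Lebesgue constant. By contrast, for $n$ polynomial in $d$, the amplification of rounding errors and the backward error of the barycentric formula can be kept polynomial in $d$ if and only if $m$ is at least of order $d^3/\ln^2 d$. For $m=d$ the amplification has order $(3+2\sqrt2)^d/d^{3/2}$. If the machine precision $\epsilon$ satisfies $160d^2\sqrt\epsilon\le1$, this amplification is attained, up to a factor $O(d^{3/2})$, by floating point data under rounding to nearest.

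## 1 Introduction

Given function values $\mathbf y=(y_0,\dots,y_n)$ at equally spaced nodes, which we normalize to $0,1,\dots,n$, and an integer $d\ge1$, the extended Floater-Hormann interpolant of Klein [12] is built in two steps. First, an *extension* $Y$ produces values $\tilde y_{-d},\dots,\tilde y_{n+d}$, with $\tilde y_j=y_j$ for $0\le j\le n$. Then the Floater-Hormann formula [8] with parameter $d$ is applied to these values:

$$
r_Y[\mathbf y](t):=\frac1{Q_n(t)}\sum_{i=-d}^{n+d}\frac{w_i\tilde y_i}{t-i},
\qquad Q_n(t):=\sum_{i=-d}^{n+d}\frac{w_i}{t-i}. \tag{1}
$$

The weights are $w_j=(-1)^j$ for $0\le j\le n$ and, for $1\le k\le d$,

$$
w_{-k}=(-1)^k\omega_k,\qquad w_{n+k}=(-1)^{n+k}\omega_k,\qquad \omega_k:=2^{-d}\sum_{l=k}^d\binom dl .
$$

The extension in [2, 12] uses Taylor polynomials of degree $\tilde d$, estimated from $\tilde n+1$ values at each end. Camargo and Mascarenhas [5] proved that its Lebesgue constant grows exponentially when $d=\tilde d=\tilde n$. They also observed two phenomena which the Lebesgue constant does not explain. In their experiments the rounding errors grow much faster than this constant, and they traced the excess to the extrapolation step. Moreover, they gave a condition which implies that (1) is not backward stable, and verified it numerically for one interpolant.

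Here we ask whether these phenomena are defects of one extension or of all of them: *which extension is least sensitive to rounding, and how many nodes must it use for (1) to be stable?*

Throughout the article we assume that

$$
1\le\mu\le\min\{d,m\}\qquad\text{and}\qquad n>2m,
$$

and $\mathcal P_\mu$ denotes the polynomials of degree at most $\mu$. An extension is *admissible* if, for $1\le k\le d$,

$$
\tilde y_{-k}=\sum_{j=0}^m a_{kj}y_j,\qquad \tilde y_{n+k}=\sum_{j=0}^m b_{kj}y_{n-j},
$$

where $\sum_j a_{kj}p(j)=\sum_j b_{kj}p(j)=p(-k)$ for all $p\in\mathcal P_\mu$. The last condition says that (1) reproduces $\mathcal P_\mu$, which is what yields approximation order $\mu+1$. Klein's extension is admissible, with $m=\tilde n$ and $\mu=\min\{d,\tilde d\}$.

We measure an extension by three numbers, defined in Section 2: its Lebesgue constant $\Lambda_Y$, the factor $A_Y$ by which (1) amplifies relative errors in the extrapolated values, and its backward error constant $\beta_Y$. Our results imply that good conditioning and numerical stability have different thresholds.

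**Theorem 1.** *Let $\mu=d\to\infty$, and let $m$ and $n$ depend on $d$, with $n$ bounded by a power of $d$. Take infima over all admissible extensions.*

1. *$\inf\Lambda_Y$ is bounded by a power of $d$ if and only if $d^2/m=O(\ln d)$.*
2. *Each of $\inf A_Y$ and $\inf\beta_Y$ is bounded by a power of $d$ if and only if $d^3/m=O(\ln^2d)$.*

Work after [5] has avoided extrapolation. Camargo [4] treats periodic functions, and Mason [13] blends additional polynomials of lower degree near the ends. Fuda, Campagna and Hormann [9] give upper bounds on the rounding errors of general linear barycentric formulae. We know of no earlier optimization over the extension, nor of lower bounds for the rounding errors of (1) which hold for every extension.

The quadratic threshold is familiar for equally spaced data [1, 6, 15]. It is governed by

$$
B:=\max\Big\{\max_{0\le t\le m}|p(t)|\ :\ p\in\mathcal P_\mu,\ |p(j)|\le1\text{ for }j=0,\dots,m\Big\}.
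$$

We use the theorem of Coppersmith and Rivlin [6] (see also [1, Section 2.2]) in the form

$$
c\,e^{c\mu^2/m}\le B\le C\,e^{C\mu^2/m}. \tag{2}
$$

Here and below, $c$ and $C$ denote positive absolute constants. The duality argument which selects our optimal extension is also classical. When the nodes may be placed freely, it shows that Chebyshev extrema are optimal for extrapolation; see Hoel and Levine [11] and Epstein, Fryklund and Jiang [7]. Our optimal nodes are the discrete analogue, and are related to the mock-Chebyshev subsets of Boyd and Xu [3].

Section 2 presents a positivity lemma for the contribution of the extended nodes. Section 3 finds an extension which minimizes $A_Y$ exactly and estimates the minimum. Section 4 shows that this extension essentially minimizes $\Lambda_Y$ too, with minimum close to $B$. Section 5 proves that backward stability forces a small $A_Y$, and constructs backward stable extensions. Finally, Section 6 shows that the errors measured by $A_Y$ really occur under rounding to nearest.

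Our results concern worst-case data and the evaluation of (1) from stored extended values. They do not exclude stable evaluation of the same rational function by other formulae.

## 2 The reduced form and the measures of stability

In the definitions below, $t$ ranges over $[0,n]\setminus\mathbb Z$. Writing $\tilde y_i=\sum_jh_{ij}y_j$, we obtain the reduced form of [5]:

$$
r_Y[\mathbf y](t)=\frac{\sum_{j=0}^nc_j(t)y_j}{Q_n(t)},\qquad c_j(t):=\sum_i\frac{w_ih_{ij}}{t-i}.
$$

We also write $\bar c_j(t):=\sum_i|w_ih_{ij}|/|t-i|$, and define

$$
\Lambda_Y(t):=\sup_{\|\mathbf y\|_\infty\le1}|r_Y[\mathbf y](t)|,\qquad
\beta_Y:=\sup_{t,\,j}\frac{\bar c_j(t)}{|c_j(t)|}\in[1,\infty],
$$

$$
A_Y(t):=\sup_{\|\mathbf y\|_\infty\le1}\frac1{|Q_n(t)|}\sum_{k=1}^d\omega_k\left(\frac{|\tilde y_{-k}|}{t+k}+\frac{|\tilde y_{n+k}|}{n-t+k}\right).
$$

The constants $\Lambda_Y$ and $A_Y$ are the suprema of these functions over $t$.

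These numbers do not depend on how $Y$ is implemented. Suppose that the extrapolated values are computed exactly and then suffer relative errors of size at most $\epsilon$. The largest possible change in (1), over $\|\mathbf y\|_\infty\le1$, is then $\epsilon A_Y(t)$.

Similarly, relative errors of size $\epsilon$ in all the $\tilde y_i$ change the numerator of (1) by at most $\epsilon\sum_j\bar c_j|y_j|$. This change can be attributed to relative errors of size $\epsilon\beta_Y$ in the $y_j$, and unit vectors $\mathbf y$ show that no smaller constant works. This is the argument of Oettli and Prager [14]. Thus $\beta_Y$ measures backward stability in the sense of Higham [10], and the instability condition $c_j(t)=0$ of [5] gives $\beta_Y=\infty$.

The same quantities control the complete computation. Assume the standard model of floating point arithmetic, with correctly rounded $w_i$ and $h_{ij}$ and with $(n+d)\epsilon\ln(n+2d)\le c$. The usual bounds for sums, together with Lemma 1 below, show that the computed value of (1) is

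$$
\frac{\sum_j(c_j(t)+\delta_j\bar c_j(t))\,y_j}{Q_n(t)(1+\delta)},\qquad |\delta_j|\le C(n+d)\epsilon,\quad |\delta|\le C(n+d)\epsilon\ln(n+2d). \tag{3}
$$

Its backward error is therefore $O\big((n+d)\,\epsilon\,(\beta_Y+\ln(n+2d))\big)$.

To isolate the extended nodes, define

$$
L_t(v):=\sum_{k=1}^d\frac{(-1)^{k-1}\omega_k\,v(-k)}{t+k}\qquad\text{for } t\ge0 .
$$

For every integer $N\ge1$, the weights corresponding to $n=N$ satisfy

$$
\sum_{i=-d}^{N+d}\frac{w_iv(i)}{t-i}=\sum_{j=0}^N\frac{(-1)^jv(j)}{t-j}-L_t(v)+(-1)^NL_{N-t}\big(v(N-\cdot)\big). \tag{4}
$$

**Lemma 1.** *For $N\ge1$ and $t\in[0,N]\setminus\mathbb Z$,*

$$
|Q_N(t)|\ge\frac{5}{2|\sin\pi t|},\qquad |Q_N(1/2)|\le4,\qquad
\left|\frac1{|Q_N(t)|}-\frac{|\sin\pi t|}\pi\right|\le2^{-d},
$$

*and*

$$
\frac1{|Q_N(t)|}\sum_{j=0}^N\frac1{|t-j|}\le3+\ln N. \tag{5}
$$

*If the sum runs from $-d$ to $N+d$, then (5) holds with $\ln(N+2d)$ in place of $\ln N$.*

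The last bound is essentially the one in [12]. For the next lemma, let $e_\nu(z):=(-1)^\nu\binom z\nu$, and let $\mathcal C$ be the cone of linear combinations of $e_0,\dots,e_d$ with nonnegative coefficients.

**Lemma 2.**

1. *If $\ell_0,\dots,\ell_\mu$ are the Lagrange polynomials for integers $0\le z_0<\dots<z_\mu$, then $(-1)^i\ell_i\in\mathcal C$.*
2. *If $p\in\mathcal C$ and $t\ge0$, then $0\le L_t(p)\le2p(-1)$ and $tL_t(p)\le p(-1)/2$.*
3. *If $p\in\mathcal C$ and $t\ge1/2$, then $L_t(p)\le6L_{1/2}(p)/(t+1)$.*

Item 2 is the reason for the two thresholds. The alternating sum $L_t(p)$ is controlled by the value of $p$ one step outside the interval. Its individual terms, which are what we round, have substantial weights up to $d/2$ steps away.

### 2.1 Proof of Lemmas 1 and 2

Let

$$
I_\nu(t):=\int_0^1\frac{s^t\,ds}{(1+s)^{\nu+1}},\qquad R(s):=\frac{(1-s)^d}{2^d(1+s)},\qquad \eta(t):=\int_0^1s^tR(s)\,ds .
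$$

We claim that

$$
\gamma_\nu(t):=L_t(e_\nu)=I_\nu(t)-e_\nu(t)\eta(t)\qquad\text{for }0\le\nu\le d. \tag{6}
$$

Exchanging the order of summation gives

$$
W(s):=\sum_{k=1}^d\omega_k(-s)^{k-1}=2^{-d}\sum_{l=0}^d\binom dl\frac{1-(-s)^l}{1+s}=\frac1{1+s}-R(s).
$$

Since $e_\nu(-k)=\binom{k+\nu-1}\nu$, we have

$$
\nu!\,\gamma_\nu(t)=\int_0^1s^t\,(s^\nu W)^{(\nu)}\,ds .
$$

The $\nu$th derivative of $s^\nu/(1+s)$ is $\nu!/(1+s)^{\nu+1}$, which accounts for $I_\nu$. We integrate the term containing $R$ by parts $\nu$ times. The boundary terms vanish, because $s^\nu R$ has zeros of order at least $\nu$ at both $0$ and $1$. The result is $\nu!\,e_\nu(t)\eta(t)$, and (6) follows.

The partial fraction expansion of the cosecant reads

$$
\frac\pi{\sin\pi t}=\sum_{j=0}^N\frac{(-1)^j}{t-j}-I_0(t)+(-1)^NI_0(N-t).
$$

Hence (4) with $v=1$ and (6) yield

$$
Q_N(t)=\frac{\pi}{\sin\pi t}+\eta(t)-(-1)^N\eta(N-t).
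$$

The first three bounds in Lemma 1 follow from $0<\eta\le2^{-d}/(d+1)\le1/4$. If $s$ is the fractional part of $t$, then the sum in (5) is at most $1/(s(1-s))+2+2\ln N$, and $|\sin\pi t|\le4s(1-s)$. This proves (5), and the same argument applies to the longer sum. Lemma 1 is proved.

For item 1 of Lemma 2, note that $(-1)^i\ell_i$ is a positive multiple of $\prod_{l=1}^\mu(\zeta_l-z)$, for integers $0\le\zeta_1<\dots<\zeta_\mu$. Multiply these factors in order, using

$$
(\zeta-z)e_\nu=(\zeta-\nu)e_\nu+(\nu+1)e_{\nu+1}.
$$

At step $l$ only indices $\nu\le l-1\le\zeta_l$ occur, so the coefficients remain nonnegative.

It suffices to prove items 2 and 3 for $p=e_\nu$, for which $p(-1)=1$. The inequality $1/(1+s)\le1-s/2$ on $[0,1]$ gives

$$
\eta(t)\le\frac{2^{-d}\,d!}{(t+1)\cdots(t+d)}\cdot\frac{t+2d+3}{2(t+d+1)(t+d+2)} .
$$

For $1\le\nu\le d$,

$$
\frac{|e_\nu(t)|\,d!}{(t+1)\cdots(t+d)}=\prod_{l=1}^\nu\frac{|t-l+1|}{t+l}\prod_{l=\nu+1}^d\frac l{t+l}\le\frac t{t+1}.
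$$

Since $t(t+2d+3)\le(t+d+1)(t+d+2)$, we obtain

$$
|e_\nu(t)|\eta(t)\le\frac{2^{-d-1}}{t+1}<I_\nu(t)\qquad\text{for }1\le\nu\le d. \tag{7}
$$

Moreover $\eta\le I_0/2$, so that $I_0/2\le\gamma_0\le I_0$. Thus $0<\gamma_\nu\le2I_\nu\le2$ for $0\le\nu\le d$.

The bounds $s/(1+s)\le1/2$ and $s/(1+s)^2\le1/4$ show that $tI_0(t)\le1/2$ and that $tI_\nu(t)\le1/4$ for $\nu\ge1$. Together with (7), they give $t\gamma_\nu(t)\le1/2$. This proves item 2.

Finally, $(t+1)I_\nu(t)=\int_0^1(1+u^{1/(t+1)})^{-\nu-1}du$ decreases with $t$. Since $e_\nu(1/2)<0$ for $\nu\ge1$, we have $I_\nu(1/2)\le2\gamma_\nu(1/2)$ for $0\le\nu\le d$. Therefore, for $t\ge1/2$,

$$
\gamma_\nu(t)\le2I_\nu(t)\le\frac{3I_\nu(1/2)}{t+1}\le\frac{6\gamma_\nu(1/2)}{t+1}.\qquad\square
$$

## 3 The optimal extension and its rounding errors

For $Z=\{z_0<\dots<z_\mu\}\subset\{0,\dots,m\}$, let $Y_Z$ be the admissible extension which extrapolates the polynomial interpolating the data at $Z$, and symmetrically at $n-Z$. Thus $a_{kz_i}=b_{kz_i}=\ell_i(-k)$, and the other coefficients vanish.

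Let $T^*$ be the error of the best uniform approximation of $(-z)^\mu$ from $\mathcal P_{\mu-1}$ on $\{0,\dots,m\}$, divided by its maximum modulus on this set. The alternation theorem provides a set $Z^*$ of $\mu+1$ grid points at which $T^*$ alternates between $1$ and $-1$. All zeros of $T^*$ lie between these points, and so $T^*(z_i)=(-1)^i$. We write

$$
Y^*:=Y_{Z^*},\qquad A^*:=A_{Y^*},\qquad S:=\sum_{k=1}^d\frac{\omega_kT^*(-k)}k,\qquad \xi:=\mu\sqrt{\frac{2d}m}.
$$

**Theorem 2.** *For every admissible $Y$ and every $t\in[0,n]\setminus\mathbb Z$,*

$$
A_Y(t)\ge A_{Y^*}(t)=\frac1{|Q_n(t)|}\sum_{k=1}^d\omega_kT^*(-k)\left(\frac1{t+k}+\frac1{n-t+k}\right). \tag{8}
$$

*Moreover, $S/6\le A^*\le S$ and*

$$
\frac1{24d}\exp\left(\xi-\frac{\xi d}{12m}\right)\le A^*\le C(1+\ln d)\exp\left(\xi+\frac{C\mu^2}m\right). \tag{9}
$$

*If $m=\mu=d$, then*

$$
\frac{D_d-2^d}d\le S\le\frac{2(D_d-2^d)}d,\qquad\text{where } D_d:=\sum_{l=0}^d\binom dl\binom{d+l}l. \tag{10}
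$$

Before the proof, we note some consequences. By (9), $\ln A^*$ is asymptotic to $\mu\sqrt{2d/m}$ whenever $d/m\to0$ and $\xi/\ln(2d)\to\infty$. For $\mu=d$ this is $\sqrt{2d^3/m}$.

When $m=\mu=d$ there is only one admissible extension, namely Klein's with $d=\tilde d=\tilde n$. The central Delannoy number $D_d$ is the value at $3$ of the Legendre polynomial of degree $d$, and has order $(3+2\sqrt2)^d/\sqrt d$. Hence $A^*$ has the exact order

$$
(3+2\sqrt2)^d/d^{3/2},\qquad 3+2\sqrt2\approx5.83 .
$$

The Lebesgue constant grows only with base $2$ in this case (see Section 4). This agrees with the observation in [5] that the errors outgrow the Lebesgue constant.

Finally, $\sum_j\bar c_j(t)/|Q_n(t)|\le A^*+3+\ln n$ for $Y^*$. By (3), a straightforward implementation of $Y^*$ in working precision has error $O\big((n+d)\,\epsilon\ln(n+2d)\,(A^*+\ln n)\,\|\mathbf y\|_\infty\big)$.

### 3.1 Proof of Theorem 2

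The number $\ell_i(-k)$ has sign $(-1)^i$. For the nodes $Z^*$ this implies

$$
\sum_{i=0}^\mu|\ell_i(-k)|=\sum_{i=0}^\mu T^*(z_i)\ell_i(-k)=T^*(-k). \tag{11}
$$

Hence $A_{Y^*}(t)$ is at most the right hand side of (8). Conversely, take $y_j=y_{n-j}=T^*(j)$ for $0\le j\le m$, and $y_j=0$ for the other indices. Every admissible extension yields $\tilde y_{-k}=\tilde y_{n+k}=T^*(-k)$, and (8) follows. Lemma 1 then gives $A^*\le S$ and, at $t=1/2$, $A^*\ge S/6$.

Let $T_\mu$ be the usual Chebyshev polynomial. We have

$$
T_\mu(1+2k/m)\le T^*(-k)\le B\,T_\mu(1+2k/m).
$$

The first inequality follows by interpolating $T_\mu(1-2z/m)$ at $Z^*$ and using (11). The second is the extremal growth property of $T_\mu$, since $|T^*|\le B$ on $[0,m]$. Also,

$$
T_\mu(1+2k/m)=\cosh\big(2\mu\operatorname{arsinh}\sqrt{k/m}\big).
$$

For the lower bound in (9), keep only the term $k=\lceil d/2\rceil$ of $S$. For this term $\omega_k\ge1/2$ and $k\ge d/2$, and we use $\operatorname{arsinh}x\ge x-x^3/6$ with $x=\sqrt{d/(2m)}$.

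For the upper bound, note that $2\mu\sqrt{k/m}=\xi\sqrt{2k/d}\le\xi(1/2+k/d)$. Therefore

$$
S=2^{-d}\sum_{l=0}^d\binom dl\sum_{k=1}^l\frac{T^*(-k)}k
\le B(1+\ln d)\,2^{-d}\sum_{l=0}^d\binom dl e^{\xi(1/2+l/d)}
=B(1+\ln d)\,e^\xi\cosh^d\!\Big(\frac\xi{2d}\Big).
$$

The last factor is at most $e^{\xi^2/(8d)}=e^{\mu^2/(4m)}$, and (2) completes the proof of (9).

If $m=\mu=d$, then $T^*(j)=(-1)^j$ for $0\le j\le d$, and Newton's formula gives $T^*=\sum_{\nu=0}^d2^\nu e_\nu$. Since $e_\nu(-k)$ is nondecreasing in $\nu$,

$$
2^de_d(-k)\le T^*(-k)\le2^{d+1}e_d(-k). \tag{12}
$$

Now (10) follows from

$$
\sum_{k=1}^d\frac{2^d\omega_ke_d(-k)}k=\frac1d\sum_{l=0}^d\binom dl\sum_{k=1}^l\binom{k+d-1}k=\frac1d\sum_{l=0}^d\binom dl\left(\binom{d+l}l-1\right).\qquad\square
$$

## 4 The Lebesgue constant of the optimal extension

This section shows that minimizing the rounding errors costs almost nothing in conditioning.

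**Theorem 3.** *For every admissible $Y$ and every $t\in[0,n]\setminus\mathbb Z$,*

$$
\Lambda_{Y^*}(t)\le\Lambda_Y(t)+6+2\ln n .
$$

*Moreover, $|\Lambda_{Y^*}-B|\le C(B/m+\ln n)$.*

When $m=\mu=d$, the number $B$ is the Lebesgue constant for polynomial interpolation at $d+1$ equally spaced nodes. Theorem 3 then supplies an upper bound which matches the lower bound in [5, Theorem 1].

When $\mu=d$ and $m=d^2$, Theorem 3 and (2) give $\Lambda_{Y^*}=O(\ln n)$. For the same parameters, (9) gives $A_Y\ge c\,e^{\sqrt{2d}}/d$ for every admissible $Y$.

### 4.1 Proof of Theorem 3

By Lemma 2, $T^*=\sum_i(-1)^i\ell_i$ belongs to $\mathcal C$, and

$$
G(t):=L_t(T^*)=\sum_{i=0}^\mu|L_t(\ell_i)| .
$$

Thus $|L_t(p)|\le G(t)$ whenever $p\in\mathcal P_\mu$ and $|p|\le1$ on $Z^*$. Put

$$
E_N(t):=\frac{G(t)+G(N-t)}{|Q_N(t)|}.
$$

Equations (4) and (5) show that $\Lambda_{Y^*}(t)\le E_n(t)+3+\ln n$. The data $y_j=-T^*(j)$ and $y_{n-j}=(-1)^nT^*(j)$ for $0\le j\le m$, completed by zeros, show that $\Lambda_Y(t)\ge E_n(t)-3-\ln n$ for every admissible $Y$. This proves the first claim, and also that

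$$
|\Lambda_{Y^*}-\sup E_n|\le3+\ln n. \tag{13}
$$

The Floater-Hormann interpolant with parameter $d$ at the nodes $-d,\dots,m+d$ reproduces $\mathcal P_d$ [8]. Hence, for $N=m$ and $v=p\in\mathcal P_\mu$, the left hand side of (4) is $Q_m(t)p(t)$. If $|p|\le1$ on $\{0,\dots,m\}$, then the same holds for $p(m-\cdot)$. Using all such $p$ for the upper bound, and $p=T^*$ for the lower bound, we get

$$
\frac{G(t)-G(m-t)}{|Q_m(t)|}-3-\ln m\le B\le\sup E_m+3+\ln m \tag{14}
$$

for $t\in[0,m]\setminus\mathbb Z$.

Let $g:=\max_{t\ge0}G(t)|\sin\pi t|/\pi$. Lemma 2 gives $G(t)\le6\pi g/(t+1)$ for $t\ge1/2$. So the maximum is attained at some $t\le5$, and $G(N-t)\le Cg/N$ for $t\le N/2$.

The $\nu$th difference of $T^*$ at $0$ has modulus at most $2^\nu$, and so

$$
G(t)\le2T^*(-1)\le2^{\mu+2}. \tag{15}
$$

Since $\mu\le d$, Lemma 1 shows that $G(t)/|Q_N(t)|$ differs from $G(t)|\sin\pi t|/\pi$ by at most $4$. As $E_N(N-t)=E_N(t)$, Equations (13) and (14) imply, for $m\ge10$,

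$$
|\Lambda_{Y^*}-g|\le C(g/n+\ln n),\qquad |B-g|\le C(g/m+\ln m).
$$

If $m$ exceeds a suitable absolute constant, the second inequality gives $g\le2B+C\ln m$, and the second claim follows. Otherwise $B$ and $\sup E_n$ are bounded by absolute constants, by (2) and (15), and the claim follows from (13). $\square$

## 5 Backward stability

In general an algorithm may be backward stable for a very ill conditioned problem. One might therefore hope to make (1) backward stable with a small $m$, at the price of a large Lebesgue constant. The first item below rules this out.

**Theorem 4.**

1. *Every admissible extension satisfies*
$$
A_Y\le1+\ln d+10\,m\,\beta_Y^2\qquad\text{and}\qquad\Lambda_Y\le A_Y+3+\ln n .
$$
2. *Suppose that $m\ge3\mu^2$, and let $q$ be the largest odd integer with $q\mu^2\le m$. For $Z=\{0,q,4q,9q,\dots,\mu^2q\}$ we have $\beta_{Y_Z}\le12\,d\,e^{3\xi}$.*

Item 1 and (9) show that, when $\mu=d$ and $m=O(d)$, the constant $\beta_Y$ grows exponentially with $d$ for *every* admissible extension, whether or not some $c_j$ has a zero. On the other hand, item 2 gives $\beta_{Y_Z}=O(d)$ when $m\ge3d\mu^2$.

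For $m\ge3\mu^2$ and $d=o(m)$, these results place $\ln\inf\beta_Y$ between $(1/2-o(1))\xi$ and $3\xi$, up to terms $O(\ln m)$. We have not determined the best constant in this exponent, and Theorem 1 does not depend on it.

### 5.1 Proof of Theorem 4

For $0\le j\le m$ the value $y_j$ does not affect the right extension, because $n>2m$. Therefore

$$
\frac{\bar c_j(t)}{|c_j(t)|}=\frac{1+|t-j|\bar f_j(t)}{|1+(t-j)f_j(t)|}, \tag{16}
$$

where

$$
f_j(t):=\sum_{k=1}^d\frac{(-1)^{j+k}\omega_ka_{kj}}{t+k},\qquad \bar f_j(t):=\sum_{k=1}^d\frac{\omega_k|a_{kj}|}{t+k}.
$$

*Item 1.* We may assume that $\beta:=\beta_Y$ is finite. By continuity, $|1+(t-j)f_j(t)|\ge1/\beta$ on all of $[0,n]$. The function inside the modulus equals $1$ at $t=j$, so it is positive throughout. Hence

$$
1+|s|\bar f_j(j+s)\le\beta\big(1+sf_j(j+s)\big)\qquad\text{whenever } j+s\in[0,n]. \tag{17}
$$

Fix $1\le j\le m$ and choose $s=\pm(j+1)/(2\beta)$, with the sign such that $sf_j(j)\le0$. Then $|s|\le j$, so $j+s\in[0,n]$. Comparing the sums term by term gives

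$$
|f_j(j+s)-f_j(j)|\le\frac{|s|\,\bar f_j(j+s)}{j+1}.
$$

Thus the right hand side of (17) is at most

$$
\beta+\frac{\beta s^2\bar f_j(j+s)}{j+1}=\beta+\frac{|s|\bar f_j(j+s)}2 .
$$

It follows that $\bar f_j(j+s)\le2\beta/|s|=4\beta^2/(j+1)$. Since $j+s+k\le\frac32(j+1)k$, we conclude that

$$
\sum_{k=1}^d\frac{\omega_k|a_{kj}|}k\le6\beta^2\qquad\text{for }1\le j\le m .
$$

Exactness for constants gives $|a_{k0}|\le1+\sum_{j\ge1}|a_{kj}|$, and so

$$
\sum_{k=1}^d\frac{\omega_k}k\sum_{j=0}^m|a_{kj}|\le1+\ln d+12m\beta^2 .
$$

By symmetry the same holds for the $b_{kj}$. The bound on $A_Y$ now follows from $|Q_n|\ge5/2$, and the bound on $\Lambda_Y$ follows from (5).

*Item 2.* For $z_i=qi^2$, Euler's product gives

$$
\ell_0(-k)=\prod_{l=1}^\mu\Big(1+\frac k{ql^2}\Big)\le\Pi(k):=\frac{\sinh(\pi\sqrt{k/q})}{\pi\sqrt{k/q}} .
$$

For $i\ge1$ we have $\prod_{0\le l\le\mu,\ l\ne i}|i^2-l^2|=(\mu-i)!\,(\mu+i)!/2$, and therefore

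$$
|\ell_i(-k)|=\frac{2(\mu!)^2}{(\mu-i)!\,(\mu+i)!}\,\frac k{k+z_i}\,\ell_0(-k).
$$

Since $q\ge3$, for $0\le i\le\mu$ we obtain

$$
|\ell_i(-k)|\le\frac{2k}{k+z_i}\Pi(k)\qquad\text{and}\qquad|\ell_i(-1)|\le\Pi(1)\le\frac{\sinh(\pi/\sqrt3)}{\pi/\sqrt3}<\frac53 .
$$

Let $j=z_i$. Because $q$ is odd, $j$ and $i$ have the same parity, and so $f_j(t)=-L_t((-1)^i\ell_i)$. Lemma 2 gives

$$
1+(t-j)f_j(t)\ge1-tL_t\big((-1)^i\ell_i\big)\ge1-\tfrac12|\ell_i(-1)|>\tfrac16 .
$$

On the other hand, $|t-j|/(t+k)\le(k+j)/k$ and $\sum_k\omega_k=d/2$, so that $|t-j|\bar f_j(t)\le d\,\Pi(d)$. The ratio (16) is thus at most

$$
6\big(1+d\,\Pi(d)\big)\le12\,d\,e^{\pi\sqrt{d/q}}.
$$

The indices in $n-Z$ are symmetric to these, and $\bar c_j=|c_j|$ for the remaining indices. Finally, $m/\mu^2<q+2\le5q/3$ implies $\pi\sqrt{d/q}\le\pi\xi\sqrt{5/6}<3\xi$. $\square$

### 5.2 Proof of Theorem 1

Since $m\ge d\to\infty$ and $\ln n=O(\ln d)$, Theorem 3 gives $\inf\Lambda_Y=(1+o(1))B+O(\ln d)$. Item 1 follows from (2).

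For $\mu=d\le m$ we have $\xi=\sqrt{2d^3/m}\ge\mu^2/m$ and $d/(12m)\le1/12$. By (9), $A^*=\inf A_Y$ is bounded by a power of $d$ if and only if $\xi=O(\ln d)$.

If $\inf\beta_Y$ is bounded by a power of $d$, then so is $A^*$, by item 1 of Theorem 4. Conversely, if $\xi=O(\ln d)$, then $m\ge3d^2$ for large $d$, and item 2 of Theorem 4 bounds $\inf\beta_Y$ by a power of $d$. $\square$

## 6 Rounding to nearest

The definition of $A_Y$ allows the rounding errors to have the worst possible signs. The appendix of [5] produces alternating errors by switching rounding modes, and warns that a theory which allows such errors may be too pessimistic for rounding to nearest. We now show that $A^*$ is realistic for worst-case data, with no hypothesis on the distribution of the rounding errors.

Let $\mathbb F$ be the binary floating point numbers with unit roundoff $\epsilon$ and unbounded exponent range, and let $\mathrm{fl}$ denote rounding to nearest. Consecutive positive numbers $a<a'$ in $\mathbb F$ satisfy

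$$
\epsilon a<a'-a\le2\epsilon a.
$$

We consider an idealized implementation. It computes each $\tilde y_i$ exactly, rounds it once, and then evaluates (1) exactly. Let $\mathrm{Err}_Y(\mathbf y)$ be the modulus of its error at $t=1/2$, and recall that $S\ge A^*$.

**Theorem 5.**

1. *Let $\mu=d$. If $\epsilon$ is small enough in terms of $d$ and $m$, then there is $\mathbf y\in\mathbb F^{n+1}$ with $\|\mathbf y\|_\infty\le1$ such that, for every admissible $Y$,*
$$
\mathrm{Err}_Y(\mathbf y)\ge\frac{\epsilon\,(S-4-4\ln d)}{48}.
$$
2. *Let $m=\mu=d\ge2$ and $160d^2\sqrt\epsilon\le1$. There is $\mathbf y\in\mathbb F^{n+1}$, with $\|\mathbf y\|_\infty=1$ and at most three nonzero entries, such that*
$$
\mathrm{Err}_{Y^*}(\mathbf y)\ge\frac{\epsilon S}{384\,d^{3/2}}\ge\frac{\epsilon\,(D_d-2^d)}{384\,d^{5/2}} .
$$

For $\epsilon=2^{-53}$, item 2 covers $2\le d\le770$. Consider the parameters $n=200$ and $d=\tilde d=\tilde n=40$ used in [5, Section 2]. Since $D_{40}>3.7\times10^{29}$, the error exceeds $10^7$ for some data of norm one, whereas (13) and (15) give $\epsilon\Lambda_{Y^*}<10^{-3}$.

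Computing the extended values in multiple precision and then rounding them works well for the smooth data tested in [5]. Theorem 5 shows that this strategy cannot guarantee errors of order $n\epsilon\Lambda_Y$ for all data.

### 6.1 Proof of Theorem 5

Write $\rho(x):=\mathrm{fl}(x)-x$ and $\alpha_k:=\omega_k/(k+1/2)$. Our data will vanish for $j>m$, so Lemma 1 gives

$$
\mathrm{Err}_Y(\mathbf y)\ge\frac14\left|\sum_{k=1}^d(-1)^k\alpha_k\,\rho(\tilde y_{-k})\right|. \tag{18}
$$

*Item 1.* Call $k\in\{1,\dots,d\}$ *large* if $T^*(-k)\ge4$. For a large $k$, let $a\ge2$ be the least element of $\mathbb F$ which is not below $T^*(-k)/2$, and let $a'$ be its successor. Put

$$
v_k:=a+\frac{a'-a}4\quad\text{for odd }k,\qquad v_k:=a'-\frac{a'-a}4\quad\text{for even }k.
$$

Then $v_k\in\epsilon\mathbb Z$ and $(-1)^k\rho(v_k)\ge\epsilon T^*(-k)/8$. For the other $k\in\{0,\dots,d\}$, let $v_k$ be a multiple of $2\epsilon$ nearest to $T^*(-k)/2$. In this case $|v_k|\le2$, so $v_k\in\mathbb F$.

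Let $P\in\mathcal P_d$ satisfy $P(-k)=v_k$ for $0\le k\le d$. The polynomial $P/\epsilon$ takes integer values at $d+1$ consecutive integers, and hence at all integers. Moreover $P\to T^*/2$ as $\epsilon\to0$. For small $\epsilon$ we therefore have

$$
P(j)\in\epsilon\mathbb Z\cap[-1,1]\subset\mathbb F\qquad\text{for }0\le j\le m.
$$

Take $y_j=P(j)$ for these $j$, and $y_j=0$ otherwise. Every admissible extension yields $\tilde y_{-k}=v_k$, and (18) gives

$$
\mathrm{Err}_Y(\mathbf y)\ge\frac\epsilon{48}\sum_{k\text{ large}}\frac{\omega_kT^*(-k)}k\ge\frac\epsilon{48}(S-4-4\ln d).
$$

*Item 2.* We use a family of data along which one rounding error is frozen while the others average out. For the nodes $0,\dots,d$,

$$
\ell_j(-k)=(-1)^j\binom dj\binom{d+k}d\frac k{k+j}.
$$

Let $i:=\lfloor d/2\rfloor$ and $V_k:=|\ell_i(-k)|$. Let $\kappa$ be an index at which $\alpha_kV_k$ attains its maximum $H$. By (12) and $\binom di\ge2^d/(2\sqrt d)$, we have $T^*(-k)\le4\sqrt d\,V_k$. Hence

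$$
S\le6d^{3/2}H. \tag{19}
$$

Let $a$ be the least element of $\mathbb F$ which is not below $V_\kappa$, and let $a'$ be its successor. Define $\sigma\in[0,3\epsilon]$ by

$$
V_\kappa(1+\sigma)=a+(a'-a)/4.
$$

With $J:=\kappa+i$ and $0\le\tau\le\sqrt\epsilon/2$, put

$$
u_-:=\tau(J-1),\qquad u_+:=(\sigma/J-\tau)(J+1).
$$

Then $|u_\pm|\le d\sqrt\epsilon\le1/320$. Take

$$
y_i:=(-1)^i,\qquad y_{i\pm1}:=\mathrm{fl}\left((-1)^{i+1}u_\pm\binom di\Big/\binom d{i\pm1}\right),
$$

and $y_j:=0$ otherwise. The ratios of binomial coefficients are at most $3$, so $\|\mathbf y\|_\infty=1$.

Write $K:=k+i\in[2,3d/2]$. Without the rounding of $y_{i\pm1}$, the extended value $\tilde y_{-k}$ would be

$$
x_k(\tau):=V_k\left(1+\frac{u_-K}{K-1}+\frac{u_+K}{K+1}\right)
=V_k\left(1+\sigma\frac{(J+1)K}{J(K+1)}+\tau\frac{2K(J-K)}{K^2-1}\right).
$$

With this rounding, $|\tilde y_{-k}-x_k(\tau)|\le\theta_k:=3d\,\epsilon^{3/2}V_k$. Note also that $x_k(\tau)\pm\theta_k\in(0,2V_k)$.

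For $k=\kappa$ we have $x_\kappa(\tau)=a+(a'-a)/4$ and $\theta_\kappa\le(a'-a)/8$. Therefore

$$
\rho(\tilde y_{-\kappa})\le-\epsilon V_\kappa/8\qquad\text{for every }\tau. \tag{20}
$$

For $k\ne\kappa$ the affine function $x_k$ has slope of modulus at least $V_k/d$, so it sweeps an interval of length at least $V_k\sqrt\epsilon/(2d)$. The integral of $\rho$ between consecutive elements of $\mathbb F$ vanishes, and the gaps meeting $(0,2V_k)$ have length at most $4\epsilon V_k$. Thus the integral of $\rho$ over any subinterval of $(0,2V_k)$ has modulus at most $(4\epsilon V_k)^2/8$. It follows that the means over $\tau$ of $\rho(x_k\pm\theta_k)$ have modulus at most $4d\,\epsilon^{3/2}V_k$.

Since $\mathrm{fl}$ is monotone,

$$
\rho(x_k-\theta_k)-2\theta_k\le\rho(\tilde y_{-k})\le\rho(x_k+\theta_k)+2\theta_k .
$$

So, for $k\ne\kappa$, the mean of $\rho(\tilde y_{-k})$ has modulus at most $10d\,\epsilon^{3/2}V_k$. Combining this with (20), the mean of the sum in (18) has modulus at least

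$$
\frac{\epsilon H}8-10d^2\epsilon^{3/2}H\ge\frac{\epsilon H}{16}.
$$

Hence $\mathrm{Err}_{Y^*}(\mathbf y)\ge\epsilon H/64$ for some $\tau$. Equations (19) and (10) complete the proof. $\square$

## References

1. B. Adcock, R. B. Platte and A. Shadrin, *Optimal sampling rates for approximating analytic functions from pointwise samples*, IMA J. Numer. Anal. 39 (2019); arXiv:1610.04769.
2. J.-P. Berrut and G. Klein, *Recent advances in linear barycentric rational interpolation*, J. Comput. Appl. Math. 259 (2014), 95–107.
3. J. P. Boyd and F. Xu, *Divergence (Runge phenomenon) for least-squares polynomial approximation on an equispaced grid and Mock-Chebyshev subset interpolation*, Appl. Math. Comput. 210 (2009), 158–168.
4. A. P. de Camargo, *A comparison between extended Floater-Hormann interpolants and trigonometric interpolation*, Dolomites Res. Notes Approx. 10 (2017).
5. A. P. de Camargo and W. F. Mascarenhas, *The stability of extended Floater-Hormann interpolants*, Numer. Math. 136 (2017), 287–313; arXiv:1409.2808.
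6. D. Coppersmith and T. J. Rivlin, *The growth of polynomials bounded at equally spaced points*, SIAM J. Math. Anal. 23 (1992), 970–983.
7. C. L. Epstein, F. Fryklund and S. Jiang, *An accurate and efficient scheme for function extensions on smooth domains*, arXiv:2206.11318.
8. M. S. Floater and K. Hormann, *Barycentric rational interpolation with no poles and high rates of approximation*, Numer. Math. 107 (2007), 315–331.
9. C. Fuda, R. Campagna and K. Hormann, *On the numerical stability of linear barycentric rational interpolation*, Numer. Math. 152 (2022), 761–786.
10. N. J. Higham, *The numerical stability of barycentric Lagrange interpolation*, IMA J. Numer. Anal. 24 (2004), 547–556.
11. P. G. Hoel and A. Levine, *Optimal spacing and weighting in polynomial prediction*, Ann. Math. Statist. 35 (1964), 1553–1560.
12. G. Klein, *An extension of the Floater-Hormann family of barycentric rational interpolants*, Math. Comp. 82 (2013), 2273–2292.
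13. J. K. Mason, *Improved conditioning of the Floater-Hormann interpolants*, arXiv:1706.07776.
14. W. Oettli and W. Prager, *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math. 6 (1964), 405–409.
15. R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, *Impossibility of fast stable approximation of analytic functions from equispaced samples*, SIAM Rev. 53 (2011), 308–318.
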